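# How concentrated can a long-only portfolio be? Sharp bounds on sliced events for correlated lognormal assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much probability the log-return of a long-only portfolio of $m$ lognormal assets can place in an interval of length $\varepsilon$. The volatilities are only assumed to be at least $\sigma$, while the means, weights and correlations are arbitrary. The answer is obtained up to universal constants for all $m$, $\sigma$ and $\varepsilon$. It is $\min\{1,\sqrt m\,\varepsilon+\sqrt\varepsilon\}$ when $\sigma$ is of order one, it changes form at two critical volatilities, and it tends to Nazarov's bound for Gaussian maxima as $\sigma\to\infty$. The proof rests on an inequality between the mean energy and the entropy of a Gibbs measure on Gaussian space. For the market with a stochastic interest rate studied by Costa, Gadat and Huang, we replace a bound exponential in $m^2$ by the optimal one.

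## 1 Introduction

Suppose that an investor could choose both the weights of $m$ risky assets and their correlations. How predictable could the terminal wealth be made, if short selling is forbidden? Two devices come to mind. One is diversification, which averages many independent assets. The other is hedging, which pairs assets that move in opposite directions. It is not clear that a more elaborate correlation structure cannot beat both.

The question also arises in the numerical optimization of the conditional value at risk (CV@R). The stochastic gradients of the Rockafellar–Uryasev criterion [18] contain the indicator that the portfolio value $\langle Z,u\rangle$ exceeds a threshold $\theta$. A simulation error of size $\varepsilon$ can flip this indicator on a *sliced event* $\{\theta\le\langle Z,u\rangle\le\theta+\varepsilon\}$. To analyse their biased mirror descent, Costa, Gadat and Huang [9, Proposition C.4] bound the probability of this event by
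$$K\,m\,\exp\Big(\frac{(\sigma^+)^2m^2(1-\rho)}{4\rho^2}\Big)\,\varepsilon^{(1-\rho)/2},\qquad 0<\rho<1, \tag{1}$$
where $\sigma^+$ is the largest volatility and the correlation matrix is invertible. We look for the true order of the worst case.

Two boundary cases are well understood. The first is the maximum of a Gaussian vector $X\in\mathbb R^m$ with variances at least $\sigma^2$. Nazarov's inequality ([15, 14], with a detailed proof in [7]) states that, for arbitrary means and correlations,
$$\mathbb P\big[t<\max_iX_i\le t+\varepsilon\big]\le(\sqrt{2\log m}+2)\,\varepsilon/\sigma . \tag{2}$$
We refer to [19] for recent extensions. For $\log\sum_ie^{X_i}$, inequality (2) gives a bound of order $(1+\varepsilon)\sqrt{\log m}/\sigma$ (see Appendix C.1). This bound does not vanish with $\varepsilon$, and it is void unless $\sigma$ is larger than $\sqrt{\log m}$.

The second case is that of independent, identically distributed assets. The log-return is then the free energy of Derrida's random energy model [10]. Its fluctuations and their two transitions were described by Bovier, Kurkova and Löwe [2], and by Ben Arous, Bogachev and Molchanov [1]. For correlated terms, tail asymptotics at a fixed covariance are given in [12]. Lower bounds on fluctuations are known for particular spin glasses [5, 6], and convexity yields small deviation bounds [16]. We are not aware of a sharp anti-concentration inequality covering all covariances.

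We obtain the following results.

- We find the order of the largest probability of a sliced event, with universal constants, in the whole range of $(m,\sigma,\varepsilon)$. For $\sigma\ge1$, no correlation structure produces fluctuations of smaller order than independent assets. For thin slices, one hedged factor does better. Near $\sigma=\sqrt{2\log m}$, our extremal market combines the two devices.
- We prove an energy–entropy inequality for Gibbs measures whose potential is a sum of exponentials plus an arbitrary convex function. It is the source of the upper bound above.
- In the model of [9], we replace (1) by $K(\sqrt m\,\varepsilon+\sqrt\varepsilon)$, uniformly over all correlation matrices. Both terms are necessary.

Section 2 presents the extremal problem, its solution and the energy–entropy inequality. Section 3 deals with the stochastic interest rate. Appendix A gathers one-dimensional estimates, Appendix B proves the energy–entropy inequality, and Appendices C and D deduce the bounds on sliced events.

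## 2 Sliced events of a lognormal portfolio

We write $x\lesssim y$ when $x\le Cy$ for a universal constant $C$, and $x\asymp y$ when $x\lesssim y\lesssim x$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

### 2.1 Financial model and extremal problem

Let $m\ge2$. Asset $i$ has initial price $1$ and terminal price $e^{X_i}$. A strategy is a point $u$ of the simplex $\Delta_m=\{u\in\mathbb R_+^m:\sum_iu_i=1\}$, and its log-return is
$$f=\log\sum_{i=1}^mu_ie^{X_i}.$$

**Assumption 1 (Volatility floor).** *The vector $X$ is Gaussian and $\operatorname{Var}X_i\ge\sigma^2>0$ for every $i$.*

The covariance matrix may be singular, and there is no upper bound on the variances. Our object is
$$Q_m(\sigma,\varepsilon)=\sup\ \mathbb P[t\le f\le t+\varepsilon],$$
where the supremum runs over $t\in\mathbb R$, $u\in\Delta_m$ and all $X$ satisfying Assumption 1.

### 2.2 The sharp bound

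Define the critical volatility $\beta=\beta_m>0$ by $m\varphi(\beta)=\beta$. One has $\beta>0.6$, and $\beta\sim\sqrt{2\log m}$ as $m\to\infty$. Set
$$D(\sigma)=D_m(\sigma)=\begin{cases}\sqrt m\,(1+\sigma^{-2})\,e^{-\sigma^2/2}&\text{if }\sigma\le\beta/2,\\[2pt] \sqrt{\beta(1+2\sigma-\beta)}\;e^{(\beta-\sigma)^2/2}&\text{if }\beta/2<\sigma\le\beta,\\[2pt] \beta/(1+\sigma-\beta)&\text{if }\sigma>\beta,\end{cases}$$
and
$$\Lambda(\varepsilon)=\min\Big\{\sigma,\ |\sigma-\beta|+\sqrt{1+\log_+(1/\varepsilon)}\Big\}.$$

**Theorem 1 (Sharp anti-concentration).** *For all $m\ge2$, $\sigma>0$ and $\varepsilon>0$,*
$$Q_m(\sigma,\varepsilon)\asymp\min\Big\{1,\ D(\sigma)\,\varepsilon+\sqrt{\frac{\varepsilon}{\sigma\Lambda(\varepsilon)}}\Big\}. \tag{3}$$
*Moreover, under Assumption 1, the distribution function $\Psi$ of $f$ is absolutely continuous. For almost every $t$ with $\alpha=\Psi(t)>0$,*
$$\Psi'(t)\lesssim D(\sigma)+\frac1{\alpha\,\sigma\Lambda(\alpha)}. \tag{4}$$

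For $\sigma\le2$, the right side of (3) is of order $\min\{1,\sqrt m\,\varepsilon/\sigma^2+\sqrt\varepsilon/\sigma\}$. For $\sigma\ge2\beta$, it is of order $\min\{1,(\varepsilon\sqrt{\log m}+\sqrt\varepsilon)/\sigma\}$. Multiplying $X$ and $\varepsilon$ by a factor tending to infinity gives back (2) up to a constant. Inequality (2) is itself used in our proof when $\sigma>4\beta$.

For $\sigma\ge1$, the quantity $1/D(\sigma)$ is the fluctuation scale of the random energy model, and the thresholds $\beta/2$ and $\beta$ are those of [1, 2]. What is new is that this scale is a floor for every covariance and every choice of weights.

The second term of (3) comes from hedging. Unless $\sigma/\beta$ is close to $1$, we have $\Lambda\asymp\sigma$, and two opposite assets attain this term. Near $\beta$, it pays to spend a small part of the variance on a hedged common factor and to diversify the rest. For instance, take $\sigma=\beta$ large and $\varepsilon=\beta^{-4}$. Then $D\varepsilon$ and $\sqrt\varepsilon/\sigma$ are both of order $\beta^{-3}$, whereas $Q_m\asymp\beta^{-5/2}(\log\beta)^{-1/4}$.

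Theorem 1 also limits how close the CV@R can be to the value at risk. If $q_\alpha$ is the $\alpha$-quantile of $f$, the difference between these two measures of loss is $\mathcal G_\alpha=\mathbb E[q_\alpha-f\mid f\le q_\alpha]$.

**Corollary 2.1.** *Under Assumption 1, $\mathcal G_\alpha\gtrsim\alpha^2/D(\sigma)$ for all $\alpha\in(0,1)$. Conversely, there is a universal $\alpha_*>0$ such that, for all $m$ and $\sigma$, some market and strategy satisfy $\mathcal G_\alpha\lesssim1/D(\sigma)$ for every $\alpha\le\alpha_*$.*

Both results are proved in Appendix C.

### 2.3 An energy–entropy inequality

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Consider at most $m$ functions
$$F_i(x)=w_ie^{\sigma_i\langle v_i,x\rangle},\qquad w_i>0,\quad|v_i|=1,\quad\sigma_i>0 .$$
We call $\sigma_i$ the volatility of $F_i$. A probability measure $\nu=e^{-V}\gamma$ is *admissible* if $V$ is $C^2$ and $V-\sum_iF_i$ is convex. We write
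$$\mathcal E=\sum_i\mathbb E_\nu F_i,\qquad H=\int\log\frac{d\nu}{d\gamma}\,d\nu,\qquad H_0=H-\tfrac12|\mathbb E_\nu x|^2,\qquad L(s)=1+\log_+(s/\beta).$$

**Theorem 2 (Entropy controls energy).** *Let $\nu$ be admissible, with $\sigma_i\ge\sigma$ for all $i$.*

*i) One has*
$$\frac{\sigma^2}{1+\sigma^2}\,\mathcal E\le4\sqrt{mH_0}+22\,e^{2H_0}.$$

*ii) If $\sigma\ge2$ and $\sigma/2\le s<\sigma$, then*
$$\mathcal E\lesssim\big(1+D(s)\big)\Big(1+\frac H{L(s)}\Big)+\frac{e^{2H}}{\sigma^2-s^2}.$$

The link with Theorem 1 is a tilting argument. If the density of $f$ is large at the $\alpha$-quantile, one can tilt $\gamma$ by a large multiple of the wealth at an entropy cost close to $\log(1/\alpha)$. Theorem 2 limits this multiple. The term $e^{2H}$ comes from the few directions in which $\nu$ is very thin, and corresponds to hedging. The other term corresponds to diversification. The proof is given in Appendix B.

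## 3 Portfolios with a stochastic interest rate

### 3.1 The market

We now take the model of [9]. The short rate is a Cox–Ingersoll–Ross (CIR) process
$$dr_t=a(b-r_t)\,dt+\sigma_0\sqrt{r_t}\,dB_0(t).$$
At time $1$, the assets are $Z=(Y,S_1,\dots,S_{m-1})$, where
$$Y=\exp\int_0^1r_t\,dt,\qquad S_i=\exp\big(\mu_i-\sigma_i^2/2+\sigma_iB_i(1)\big).$$
Here $(B_0,\dots,B_{m-1})$ is a Brownian motion with correlation matrix $\Sigma$. The weights are $u=(u_0,\dots,u_{m-1})\in\Delta_m$.

**Assumption 2 (Parameters).** *The constants $a,b,\sigma_0,r_0$ are positive and $2ab>\sigma_0^2$. For $i\ge1$, one has $|\mu_i|\le\mu^+$ and $0<\sigma^-\le\sigma_i\le\sigma^+$.*

The letter $K$ denotes positive constants depending only on $a,b,\sigma_0,r_0,\mu^+,\sigma^-,\sigma^+$.

### 3.2 Sliced events and simulation bias

**Theorem 3 (Optimal dependence on the number of assets).** *Under Assumption 2, for every correlation matrix $\Sigma$ and all $u\in\Delta_m$, $\theta\in\mathbb R$, $\varepsilon>0$,*
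$$\mathbb P[\theta\le\langle Z,u\rangle\le\theta+\varepsilon]\le K\big(\sqrt m\,\varepsilon+\sqrt\varepsilon\big).$$
*For $m\ge3$, the supremum of the left side over these markets and over $(u,\theta)$ is at least $K^{-1}\min\{1,\sqrt m\,\varepsilon+\sqrt\varepsilon\}$.*

The account $Y$ is not lognormal. However, it is a convex function of $B_0(1)$ once the Brownian bridge is fixed, and Theorem 2 allows an arbitrary convex term. The details are in Appendix D.

**Corollary 3.1.** *Let $\hat Z$ be any approximation of $Z$ with $\max_i\mathbb E|\hat Z_i-Z_i|\le\delta$. Then, for all $u\in\Delta_m$ and $\theta\in\mathbb R$,*
$$\mathbb P\big[\mathbf 1_{\langle Z,u\rangle\ge\theta}\ne\mathbf 1_{\langle\hat Z,u\rangle\ge\theta}\big]\le K\big(m^{1/4}\delta^{1/2}+\delta^{1/3}\big).$$

Indeed, the left side is at most $\mathbb P[|\langle Z,u\rangle-\theta|\le\varepsilon]+\delta/\varepsilon$, and we take $\varepsilon=\min\{m^{-1/4}\delta^{1/2},\delta^{2/3}\}$.

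## Appendix A. One-dimensional estimates

The letter $g$ denotes a standard normal variable. The function $R=\Phi/\varphi$ is increasing. It satisfies $R(x)\asymp e^{x^2/2}$ for $x\ge-1$, and $R(x)\asymp(1+|x|)^{-1}$ for $x\le0$. Completing the square gives
$$\mathbb E[e^{s(g-c)};g\le c]=e^{s^2/2-sc}\,\Phi(c-s)=\varphi(c)R(c-s). \tag{5}$$
We also have $m=\sqrt{2\pi}\,\beta e^{\beta^2/2}$ and $1\lesssim m\Phi(-\beta)=\beta R(-\beta)\le1$.

**Lemma A.1.**

*i) One has $D(\sigma)\asymp\sqrt m/\sigma^2$ for $\sigma\le2$, and $D(\sigma)\asymp\beta/\sigma$ for $\sigma\ge2\beta$. For $\sigma\le4\beta$, one has $D(\sigma)\gtrsim e^{(\beta-\sigma)_+^2/8}$.*

*ii) If $s\le s'$, then $s'D(s')\lesssim sD(s)$.*

*iii) If $\sigma\ge2$ and $0<\delta\le\sigma/2$, then*
$$D(\sigma-\delta)\lesssim D(\sigma)\exp\big(\delta\min\{\sigma,\,1+\delta+(\beta-\sigma)_+\}\big).$$

*Proof.* Item i) is read from the definition, noting that $m$ is bounded when $\beta<4$.

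The three formulas defining $D$ agree up to constants at $\beta/2$ and at $\beta$, so we may treat each piece separately. On the first piece, $(s+1/s)e^{-s^2/2}$ decreases. On the second, $s$ varies by a factor at most $2$, and $(\log D)'\le1-(\beta-s)$, whose positive part has integral at most $1/2$. On the third, $s/(1+s-\beta)$ is nonincreasing if $\beta\ge1$, and stays in $[0.6,1]$ otherwise. This proves ii).

For $s\ge1$, drop the factor $1+s^{-2}\in[1,2]$. Then $-(\log D)'(s)\le\min\{s,1+(\beta-s)_+\}$ on each piece, and integration gives iii). ∎

The next lemma is where $D$ enters the upper bound.

**Lemma A.2.** *Let $s\ge1$. Let $y:\mathbb R\to(0,\infty)$ be locally Lipschitz with $0\le y'\le sy$, and put $k=y-y'/s$. Then*
$$\mathbb E\,y(g)\lesssim\big(1+D(s)\big)\Big(\mathbb E\,k(g)+\sqrt{\mathbb E\,y(g)^2/m}\Big).$$

*Proof.* By (5), the derivative of $y(x)\varphi(x)R(x-s)$ is $y(x)\varphi(x)-sk(x)\varphi(x)R(x-s)$. We integrate over $(-\infty,c]$. Since $k\ge0$ and $R$ increases,
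$$\mathbb E[y;g\le c]\le sR(c-s)\,\mathbb Ek+y(c)\varphi(c)R(c-s).$$
The bounds on $y'$ give $y(x)\ge y(c)e^{s\min(x-c,0)}$. Hence
$$\mathbb Ey^2\ge y(c)^2\big(\varphi(c)R(c-2s)+\Phi(-c)\big).$$
Finally, $\mathbb E[y;g>c]\le\sqrt{\Phi(-c)\,\mathbb Ey^2}$. Altogether, $\mathbb Ey\le T_1\,\mathbb Ek+(T_2+T_3)\sqrt{\mathbb Ey^2/m}$, where
$$T_1=sR(c-s),\qquad T_2=\frac{\sqrt m\,\varphi(c)R(c-s)}{\sqrt{\varphi(c)R(c-2s)+\Phi(-c)}}\le\frac{\sqrt m\,e^{-s^2/2}}{\sqrt{\Phi(c-2s)}},\qquad T_3=\sqrt{m\Phi(-c)}.$$
It remains to choose $c$ so that each $T_j\lesssim1+D(s)$.

- If $s\ge3\beta/4$, take $c=\beta$. Then $T_3\le1$ and $T_2\lesssim\beta R(\beta-s)\asymp D(s)$. Moreover, $T_1\lesssim D(s)$ if $s\le2\beta$, and $T_1\lesssim1$ otherwise.
- If $\beta/2<s<3\beta/4$, put $q=1+2s-\beta$ and take $c=\beta-1/q$. Then
$$T_1\lesssim\beta e^{-\beta/(4q)}e^{(\beta-s)^2/2}\lesssim\sqrt{\beta q}\,e^{(\beta-s)^2/2}=D(s).$$
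Since $\Phi(c-2s)\asymp q^{-1}e^{-(2s-\beta)^2/2}$, we get
$$T_2\lesssim\sqrt{\beta q}\,e^{\beta^2/4-s^2/2+(2s-\beta)^2/4}=D(s).$$
Lastly, $T_3\lesssim\sqrt\beta\,e^{\beta/2}\lesssim e^{\beta^2/32}\lesssim D(s)$.
- If $s\le\beta/2$, take $c=2s-1$. As $m\ge e^{2s^2}$, we have $T_1\lesssim se^{(s-1)^2/2}\lesssim e^{s^2/2}\le D(s)$. Also $T_2\lesssim D(s)$, and $T_3\le\sqrt m\,e^{-(2s-1)^2/4}\lesssim D(s)$. ∎

## Appendix B. Proof of the energy–entropy inequality

We use three classical theorems about a probability measure $\nu=e^{-V}\gamma$ with $V$ convex and $C^2$.

- **Prékopa [17].** If $W$ is convex, then $t\mapsto\nu(W\le t)$ is log-concave.
- **Brascamp–Lieb [3].** If $h$ is $C^1$ and square integrable, then $\operatorname{Var}_\nu h\le\mathbb E_\nu\langle(I+\nabla^2V)^{-1}\nabla h,\nabla h\rangle$.
- **Caffarelli [4].** There is a convex function whose gradient $T$ is $1$-Lipschitz and pushes $\gamma$ forward to $\nu$.

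Such a measure has Gaussian tails, so all the moments below are finite. We also use the chain rule for relative entropy. Finally, Gaussian laws minimize relative entropy at fixed mean and covariance. Thus any law whose covariance has eigenvalues $t_j$ satisfies
$$2H_0\ge\sum_j(t_j-1-\log t_j). \tag{6}$$

Throughout this appendix, $n_i=\mathbb E_\nu F_i$ and
$$A(x)=\sum_iF_i(x)\,v_iv_i^\top,\qquad\bar A=\mathbb E_\nu A,$$
so that $\mathcal E=\operatorname{tr}\bar A$. Matrices carry the Hilbert–Schmidt inner product. An admissible measure is also admissible for any subfamily of the $F_i$.

### B.1 Variance bounds and proof of i)

**Lemma B.1.** *Let $\nu$ be admissible.*

*i) If $\Theta$ is a vector-valued polynomial, evaluated at $(F_i)_i$, then*
$$\mathbb E_\nu|\Theta|^2\le|\mathbb E_\nu\Theta|^2+\mathbb E_\nu\sum_iF_i|\partial_i\Theta|^2.$$

*ii) One has $\operatorname{Cov}(\nu)\preceq(I+M)^{-1}$, where $M=\sum_i\frac{\sigma_i^2}{1+\sigma_i^2}\,n_iv_iv_i^\top$.*

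*iii) The eigenvalues $\kappa_j$ of $M$ satisfy $\sum_j\chi(\kappa_j)\le2H_0$, where*
$$\chi(\kappa)=\log(1+\kappa)-\frac\kappa{1+\kappa}\ge\max\Big\{\frac{\min(\kappa,1)^2}8,\ \log\kappa-1\Big\}.$$

*Proof.* Put $\zeta_i=\sigma_iv_i$, so that $\nabla^2V\succeq\sum_iF_i\zeta_i\zeta_i^\top$. By the Cauchy–Schwarz inequality, any decomposition $\nabla h=\eta+\sum_ic_iF_i\zeta_i$ satisfies
$$\langle(I+\nabla^2V)^{-1}\nabla h,\nabla h\rangle\le|\eta|^2+\sum_ic_i^2F_i. \tag{7}$$
For i), apply the Brascamp–Lieb inequality to each coordinate of $\Theta$, and use (7) with $\eta=0$.

For ii), take $h(x)=\langle z,x\rangle$. Put $y=(I+M)^{-1}z$ and $c_i=\langle\zeta_i,y\rangle/(1+\sigma_i^2)$. Then $\sum_ic_in_i\zeta_i=My$. By (7) and then i),
$$\operatorname{Var}_\nu h\le\mathbb E_\nu\Big|z-\sum_ic_iF_i\zeta_i\Big|^2+\sum_ic_i^2n_i\le|z-My|^2+\sum_ic_i^2n_i(1+\sigma_i^2).$$
The right side equals $|y|^2+\langle y,My\rangle=\langle z,(I+M)^{-1}z\rangle$.

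Item iii) follows from ii) and (6), since $t-1-\log t$ decreases on $(0,1]$. The first lower bound on $\chi$ comes from $\chi'(\kappa)=\kappa/(1+\kappa)^2$. ∎

*Proof of Theorem 2 i).* The left side is at most $\operatorname{tr}M$, and $M$ has rank at most $m$. By Lemma B.1 iii) and Cauchy–Schwarz, its eigenvalues in $[0,1]$ have sum at most $4\sqrt{mH_0}$.

Suppose that $k\ge1$ eigenvalues exceed $1$, the largest being $\kappa$. Then $2H_0\ge\log\kappa-1+(k-1)/8$. Their sum is therefore at most $k\kappa\le8e^{(k-1)/8}\kappa\le22e^{2H_0}$. ∎

### B.2 The thin directions

**Lemma B.2.** *Let $\nu$ be admissible, with $\sigma_i\ge\sigma\ge1$. The eigenvalues of $\bar A$ that exceed $64$ have sum $\lesssim e^{2H}/\sigma^2$.*

*Proof.* Suppose that there are $k\ge1$ such eigenvalues. Let $\kappa$ be the largest, with unit eigenvector $z$. Set
$$S=\langle z,Az\rangle=\sum_i\langle v_i,z\rangle^2F_i.$$
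Then $\mathbb E_\nu S=\kappa$, and $\operatorname{Var}_\nu S\le\kappa$ by Lemma B.1 i).

Since $\log S$ is convex, the sequence $p_j=\nu(S\le2\kappa4^{-j})$ is log-concave. The Markov and Chebyshev inequalities give $p_0\ge1/2$ and $p_1\le4/\kappa\le1/16$. Hence $p_j\le8^{-j}$, and
$$\mathbb E_\nu\frac1S\le\frac1{2\kappa}\Big(1+\sum_{j\ge0}4^{j+1}p_j\Big)\le\frac9{2\kappa}.$$

Condition $\nu$ on the lines parallel to $z$. Along them, $\partial_z^2V\ge\sigma^2S$. By the one-dimensional Brascamp–Lieb inequality, the mean conditional variance is at most $9/(2\sigma^2\kappa)$. By (6) and Jensen's inequality, the mean relative entropy of the conditional laws is at least $\frac12\log(\sigma^2\kappa)-C$.

By Lemma B.1 ii), $\operatorname{Cov}(\nu)\preceq(I+\bar A/2)^{-1}$. The marginal of $\nu$ on $z^\perp$ therefore has $k-1$ covariance eigenvalues at most $1/33$. By (6), its relative entropy is at least $k-1$. The chain rule gives
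$$2H\ge\log(\sigma^2\kappa)+2(k-1)-2C.$$
Thus $k\kappa\le e^{2(k-1)}\kappa\lesssim e^{2H}/\sigma^2$. ∎

### B.3 The remaining directions

The first step below is in the spirit of the matrix Poincaré method [13]. The second conditions on a noisy observation, as in Eldan's stochastic localization [11].

**Lemma B.3.** *Let $\nu$ be admissible. Let $P$ be an orthogonal projection with $P\bar AP\preceq64I$, and put $U=PAP$.*

*i) One has $\mathbb E_\nu\operatorname{tr}U^2\le65\,\mathcal E$.*

*ii) If $\rho\le\sigma_i\le2\rho$ for all $i$, with $\rho\ge2$, then $\mathbb E_\nu\operatorname{tr}U^2\lesssim H$.*

*Proof.* Write $U=\sum_iF_ip_ip_i^\top$, where $p_i=Pv_i$ has norm at most $1$. Item i) is Lemma B.1 i) with $\Theta=U$. We prove ii) in three steps.

*Step 1: Fourth moment.* Taking $\Theta=Uz$ for unit vectors $z$ gives $\mathbb E_\nu U^2\preceq(64^2+64)I$. Next take $\Theta=U^2$. Here $|\partial_i\Theta|\le2|Up_i|$ and $\sum_iF_i|Up_i|^2=\operatorname{tr}U^3$. Hence
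$$\mathbb E_\nu\operatorname{tr}U^4\le(64^2+64)\,\mathbb E_\nu\operatorname{tr}U^2+4\,\mathbb E_\nu\operatorname{tr}U^3.$$
As $4t^3\le t^4/2+8t^2$, we obtain
$$\mathbb E_\nu\operatorname{tr}U^4\lesssim\mathbb E_\nu\operatorname{tr}U^2. \tag{8}$$

*Step 2: Conditioning at scale $1/\rho$.* Let $x\sim\nu$ and $O=x+(\rho^2-1)^{-1/2}G$, with $G\sim\gamma$ independent of $x$. If $x$ had law $\gamma$, its conditional law given $O$ would be $\mathcal N(o,\rho^{-2}I)$, where $o=(1-\rho^{-2})O$. Under $\nu$, the conditional law is proportional to $e^{-V}$ times this Gaussian.

In the variable $\rho(x-o)$, the conditional law is therefore admissible, with volatilities $\sigma_i/\rho\in[1,2]$. Its relative entropy $H_O$ satisfies $\mathbb EH_O\le H$ by the chain rule. Its matrix $M$ dominates $\frac12\mathbb E[A\mid O]$.

Let $\kappa_j$ be the eigenvalues of $U_O=\mathbb E[U\mid O]$. By interlacing, they are bounded by those of $\mathbb E[A\mid O]$. Lemma B.1 iii) then gives
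$$\mathbb E\sum_j\min(\kappa_j,1)^2\le64H. \tag{9}$$

By the Brascamp–Lieb inequality, every exponential tilt of the rescaled conditional law has covariance at most $I$. Consequently,
$$\mathbb E[F_i^2\mid O]\le e^{8}\exp\big(2\,\mathbb E[\log F_i\mid O]\big)\le e^8\,\mathbb E[F_i\mid O]^2.$$
Since $\operatorname{tr}U^2=\sum_{i,j}F_iF_j\langle p_i,p_j\rangle^2$, the conditional Cauchy–Schwarz inequality yields
$$\mathbb E\operatorname{tr}U^2\le e^8\,\mathbb E\operatorname{tr}U_O^2. \tag{10}$$

*Step 3: Removing the truncation.* Jensen's inequality, (8) and (10) give $\mathbb E\operatorname{tr}U_O^4\le C_1\,\mathbb E\operatorname{tr}U_O^2$, with $C_1\ge1$ universal. For all $t\ge0$,
$$t^2\le2C_1\min(t,1)^2+t^4/(2C_1).$$
With (9), this gives $\mathbb E\operatorname{tr}U_O^2\le256\,C_1H$. We conclude by (10). ∎

### B.4 A transport bound

**Lemma B.4.** *Let $\nu$ be admissible, with $\sigma_i\ge s\ge1$. Put $N=(\mathbb E_\nu\operatorname{tr}A^2)^{1/2}$. Then*
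$$\mathcal E\lesssim\big(1+D(s)\big)\Big(1+\sqrt{H/L(s)}\Big)N.$$

*Proof.* Let $x\sim\gamma$, let $T$ be Caffarelli's map, and let $J$ be its Jacobian matrix at $x$. In this proof, $F_i$ and $A$ are evaluated at $T(x)$. Almost surely, $J$ is symmetric with eigenvalues $t_j\in(0,1]$.

We start from a classical computation (see [8]). The change of variables formula and Gaussian integration by parts give
$$H=\mathbb E\Big[\frac{|T|^2-|x|^2}2-\log\det J\Big]=\frac12\mathbb E|T-x|^2+\mathbb E\sum_j(t_j-1-\log t_j). \tag{11}$$
In particular, $\mathbb E|I-J|^2\le2H$.

Fix $i$. Put $g=\langle v_i,x\rangle$ and $y(g)=\mathbb E[F_i\mid g]$. Then
$$y'(g)=\sigma_i\,\mathbb E\big[F_i\langle v_i,Jv_i\rangle\mid g\big]\in[0,\sigma_iy(g)].$$
Lemma A.2 applies with parameter $\sigma_i$. Since $D(\sigma_i)\lesssim D(s)$,
$$n_i\lesssim\big(1+D(s)\big)\Big(\mathbb E\big[F_i\langle v_i,(I-J)v_i\rangle\big]+\sqrt{\mathbb EF_i^2/m}\Big).$$
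As $\sum_iF_i^2\le\operatorname{tr}A^2$, we have $\sum_i\sqrt{\mathbb EF_i^2/m}\le N$. Summing over $i$ gives
$$\mathcal E\lesssim\big(1+D(s)\big)\big(\mathbb E\langle A,I-J\rangle+N\big)\le\big(1+D(s)\big)\big(\sqrt{2H}+1\big)N.$$
This proves the lemma when $s\le20\beta$.

Now let $s>20\beta$. We have $\mathbb E(g-\beta)_+^2\le2\varphi(\beta)/\beta^3=2/(m\beta^2)$. Integration by parts gives
$$\sigma_i\,\mathbb E\big[F_i\langle v_i,Jv_i\rangle\big]=\mathbb E[gF_i]\le\beta n_i+\beta^{-1}\sqrt{2\,\mathbb EF_i^2/m}.$$
Hence $s\,\mathbb E\langle A,J\rangle\le\beta\mathcal E+\sqrt2N/\beta$.

Let $\Pi$ be the spectral projection of $J$ for the eigenvalues at most $2\beta/s$. Since $sJ\succeq2\beta(I-\Pi)$ and $\beta>0.6$,
$$\mathcal E\le2\,\mathbb E\langle A,\Pi\rangle+4N\le\big(2\sqrt{\mathbb E\operatorname{rank}\Pi}+4\big)N.$$
By (11), $\big(\log\frac s{2\beta}-1\big)\,\mathbb E\operatorname{rank}\Pi\le H$. Thus $\mathbb E\operatorname{rank}\Pi\lesssim H/L(s)$. ∎

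### B.5 Proof of Theorem 2 ii)

Let $P$ be the spectral projection of $\bar A$ for the eigenvalues at most $64$.

*Step 1: Indices close to the thin directions.* Let $\mathcal I_*=\{i:|Pv_i|<s/\sigma\}$. By Lemma B.2,
$$\Big(1-\frac{s^2}{\sigma^2}\Big)\sum_{i\in\mathcal I_*}n_i\le\operatorname{tr}\big((I-P)\bar A\big)\lesssim\frac{e^{2H}}{\sigma^2}.$$
These indices account for the last term of the statement.

*Step 2: Conditioning on the thin directions.* Let $k\ge0$, and let $\mathcal I$ be a set of indices outside $\mathcal I_*$ with $\sigma_i\ge2^k\sigma$. Write $\mathcal E_{\mathcal I}$ and $U_{\mathcal I}$ for the quantities attached to this subfamily.

Condition $\nu$ on $(I-P)x$. The conditional laws are admissible for the subfamily, with directions $Pv_i/|Pv_i|$ and volatilities $\sigma_i|Pv_i|\ge2^ks$. Their mean relative entropy is at most $H$. Since $|Pv_i|\ge1/2$, their matrix $A$ satisfies $\operatorname{tr}A^2\le16\operatorname{tr}U_{\mathcal I}^2$.

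We apply Lemma B.4 to each conditional law and average with the Cauchy–Schwarz inequality:
$$\mathcal E_{\mathcal I}\lesssim\big(1+D(2^ks)\big)\Big(1+\sqrt{H/L(s)}\Big)\big(\mathbb E_\nu\operatorname{tr}U_{\mathcal I}^2\big)^{1/2}. \tag{12}$$

*Step 3: Summing over the volatilities.* Let $k_0$ be the least integer $k\ge0$ with $2^ks\ge2\beta$.

For $k<k_0$, take $\mathcal I=\{i\notin\mathcal I_*:2^k\sigma\le\sigma_i<2^{k+1}\sigma\}$. Lemma A.1 gives $1+D(2^ks)\lesssim2^{-k}D(s)$. By (12) and Lemma B.3 ii),
$$\mathcal E_{\mathcal I}\lesssim2^{-k}D(s)(1+H).$$
Such classes exist only if $s<2\beta$, in which case $L(s)\le2$. Their total is therefore $\lesssim D(s)(1+H/L(s))$.

The remaining indices have $\sigma_i\ge2^{k_0}\sigma$, and $D(2^{k_0}s)\lesssim1$. For them, (12) and Lemma B.3 i) give $\mathcal E_{\mathcal I}\lesssim(1+\sqrt{H/L(s)})\sqrt{\mathcal E_{\mathcal I}}$. Hence $\mathcal E_{\mathcal I}\lesssim1+H/L(s)$. ∎

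## Appendix C. Proof of the bounds on sliced events

### C.1 Upper bound in Theorem 1

**Lemma C.1 (Tilting).** *Let $W$ be convex on $\mathbb R^d$, with $\alpha=\gamma(W\le\theta)>0$. Suppose that $\ell>0$ and that $\gamma(W\le\theta+y)\le\alpha e^{\ell y}$ for all $y\le0$. Then the probability measure $\nu\propto e^{-\ell W/2}\gamma$ satisfies*
$$H\le2+\log(1/\alpha),\qquad\mathbb E_\nu W\ge\theta-4/\ell.$$

*Proof.* Put $h=\ell(\theta-W)/2$. Then $\mathbb E_\gamma e^h\ge\alpha$, and $\gamma(h>t)\le\alpha e^{-2t}$ for $t\ge0$. Therefore
$$\mathbb E_\gamma[h_+e^h]=\int_0^\infty(1+t)e^t\,\gamma(h>t)\,dt\le2\alpha.$$
Thus $\mathbb E_\nu h\le2$. It remains to note that $H=\mathbb E_\nu h-\log\mathbb E_\gamma e^h$. ∎

*Step 1: From the density to the energy.* Discarding zero weights, write $e^f=\sum_iF_i(x)$ with $x\sim\gamma$. This sum is strictly convex in the direction $v_1$, so $f$ has no atoms. The function $f$ is convex, so $\Psi$ is log-concave, and hence absolutely continuous.

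Fix a point of differentiability $t$ with $\alpha=\Psi(t)>0$ and $\ell=\Psi'(t)/\alpha>0$. Log-concavity gives
$$\Psi(t+y)\le\alpha e^{\ell y}\quad\text{for all }y. \tag{13}$$
As $\log(1+y)\le y$, Lemma C.1 applies to $W=e^{f-t}$ and $\theta=1$. The resulting measure is admissible for the functions $\ell e^{-t}F_i/2$. With $\lambda=1+\log(1/\alpha)$, it satisfies
$$\Psi'(t)=\alpha\ell\le\alpha(4+2\mathcal E),\qquad H\le2\lambda,\qquad e^{2H}\lesssim\alpha^{-2}. \tag{14}$$

*Step 2: Proof of (4).* Write $D=D(\sigma)$. We distinguish three cases.

**Case $\sigma\le2$.** Theorem 2 i) and (14) give $\Psi'(t)\lesssim\sigma^{-2}(\sqrt m+1/\alpha)$, which implies (4).

**Case $2<\sigma\le4\beta$.** For $0<\delta\le\sigma/2$, we have $D(\sigma-\delta)\gtrsim1$. Theorem 2 ii) with $s=\sigma-\delta$ gives
$$\Psi'(t)\lesssim D(\sigma-\delta)\,\alpha\lambda+\frac1{\alpha\sigma\delta}. \tag{15}$$
If $\alpha D\ge1$, take $\delta=1/\sigma$. Lemma A.1 iii) gives $\Psi'(t)\lesssim D+1/\alpha\lesssim D$.

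If $\alpha D<1$, then $(\beta-\sigma)_+\lesssim\sqrt\lambda$ by Lemma A.1 i). Two choices of $\delta$ make the first term of (15) $\lesssim D$.

- Take $\delta=\min\{\sigma/2,c\sqrt\lambda\}$, with $c$ a small universal constant. Lemma A.1 iii) gives $D(\sigma-\delta)\lesssim De^{\lambda/2}\lesssim D/\sqrt\alpha$.
- If $\sigma>\beta$, take $\delta=(\sigma-\beta)/2$. Then $D(\sigma-\delta)\le2D$.

The larger available choice satisfies $\delta\gtrsim\Lambda(\alpha)$, and (4) follows.

**Case $\sigma>\max\{2,4\beta\}$.** We use the classical Gumbel representation. Let $\Gamma,\Gamma_1,\Gamma_2,\dots$ be independent standard Gumbel variables, independent of $x$. Then $\max_i(\log F_i+\Gamma_i)$ has the law of $f+\Gamma$. Applying (2) conditionally on the $\Gamma_i$, we obtain
$$\mathbb P[t-1<f\le t]\ \mathbb P[0\le\Gamma\le1]\le\mathbb P[t-1<f+\Gamma\le t+1]\lesssim\beta/\sigma.$$
By (13), it follows that $\alpha(1-e^{-\ell})\lesssim\beta/\sigma\asymp D$. If $\ell\le1$, this proves (4).

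If $\ell>1$, it shows that $\alpha\lesssim\beta/\sigma$. We then use Theorem 2 ii) with $s=\sigma/2$, for which $D(s)\lesssim1$ and $L(s)\ge\log(\sigma/\beta)$:
$$\Psi'(t)\lesssim\alpha+\frac{\alpha\log(1/\alpha)}{\log(\sigma/\beta)}+\frac1{\alpha\sigma^2}.$$
Since $\alpha\log(1/\alpha)\le\alpha\log(\sigma/\beta)+\beta/\sigma$, the first two terms are $\lesssim D$. This proves (4).

*Step 3: Integration.* Let $\alpha_0=\sqrt{\varepsilon/(\sigma\Lambda(\varepsilon))}$. We may assume $\alpha_0<1$. If $\sigma\le1$, then $\Lambda$ is constant. Otherwise $\alpha_0\le\sqrt\varepsilon$. In both cases, $\Lambda(\alpha_0)\gtrsim\Lambda(\varepsilon)$.

The set $\{\Psi\le\alpha_0\}$ carries mass $\alpha_0$, and $\alpha\Lambda(\alpha)$ increases on $(0,1]$. By (4),
$$\mathbb P[t\le f\le t+\varepsilon]\lesssim\alpha_0+\varepsilon\Big(D+\frac1{\alpha_0\sigma\Lambda(\varepsilon)}\Big)=2\alpha_0+D\varepsilon.\qquad∎$$

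### C.2 Lower bound in Theorem 1

Below, $g_0,g_1,\dots$ are independent standard normal variables, and all the assets have volatility exactly $\sigma$.

*Step 1: Diversification.* We construct a portfolio for which
$$\mathbb P[f\in\mathcal J]\gtrsim1\quad\text{for some interval }\mathcal J\text{ of length }\lesssim1/D. \tag{16}$$
Cutting $\mathcal J$ into pieces of length at most $\varepsilon$ then gives $Q_m\gtrsim\min\{1,D\varepsilon\}$.

If $\sigma\le1$, put equal weights on the assets $e^{\pm\sigma g_j}$, for $1\le j\le k=\lfloor m/2\rfloor$. The wealth is at least $1$, and its variance is $e^{\sigma^2}(\cosh\sigma^2-1)/k\lesssim D^{-2}$. Chebyshev's inequality gives (16).

If $\sigma>1$, put equal weights on $m$ independent assets. Up to an additive constant, $f=\log F$ with $F=\sum_{i=1}^me^{\sigma(g_i-\beta)}$. We condition on $\{\max_ig_i\le\beta\}$, which has probability at least $(1-1/m)^m\ge1/4$. The terms remain independent. By (5), $F$ then has mean $\bar F\asymp\beta R(\beta-\sigma)$ and variance $\lesssim\beta R(\beta-2\sigma)$.

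In each of the three ranges defining $D$, the estimates on $R$ give
$$\frac{\sqrt{\beta R(\beta-2\sigma)}}{\beta R(\beta-\sigma)}\lesssim\frac1D.$$
So $F/\bar F$ has standard deviation at most $C_2/D$, with $C_2$ universal. If $D\ge4C_2$, Chebyshev's inequality gives (16).

Suppose now that $D<4C_2$. Then $\bar F\lesssim1$. Indeed, $\bar F\asymp D$ if $\sigma>\beta$, while $\beta\lesssim D$ is bounded if $\sigma\le\beta$. Also, $1+\sigma/\beta\lesssim1/D$ by Lemma A.1 i).

Each $g_i$ exceeds $\beta-1/(2\beta)$ with conditional probability at least $\varphi(\beta)/(2\beta)=1/(2m)$. At least one of them does so with probability larger than $1/3$. By Markov's inequality,
$$-\sigma/(2\beta)\le\log F\le\log(6\bar F)$$
holds with conditional probability at least $1/6$. This gives (16).

*Step 2: Hedging.* Write $\Lambda=\Lambda(\varepsilon)$. Equal weights on $e^{\pm\sigma g_0}$ give $0\le f=\log\cosh(\sigma g_0)\le\sigma^2g_0^2/2$. Hence $Q_m\gtrsim\min\{1,\sqrt\varepsilon/\sigma\}$, which is enough when $\Lambda\ge\sigma/8$.

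*Step 3: Combining the two.* Suppose that $\Lambda<\sigma/8$. Put $\omega=\sqrt{1+\log_+(1/\varepsilon)}$ and $s=\sigma-4\Lambda>0$. Then $\Lambda=|\sigma-\beta|+\omega$, so $\beta>7$ and $\beta-s\ge4\omega$.

For $k=\lfloor m/2\rfloor$, we have $\beta_k\ge\beta-1$, because $(\beta-1)/\varphi(\beta-1)\le m/3$. Thus $\beta_k-s\ge3\omega$. Lemma A.1 i) gives
$$D_k(s)\gtrsim e^{9\omega^2/8}\ge1/\varepsilon.$$
By Step 1, there is a portfolio of $k$ assets $e^{X_j'}$ of volatility $s$ whose log-return $f'$ lies in some interval of length $\varepsilon/2$ with probability $\gtrsim1$.

Take $g_0$ independent of $X'$, and set $\tau^2=\sigma^2-s^2\le8\sigma\Lambda$. Split each weight equally between the two assets $e^{X_j'\pm\tau g_0}$. The new log-return is $f'+\log\cosh(\tau g_0)$. Therefore
$$Q_m\gtrsim\mathbb P[\tau^2g_0^2\le\varepsilon]\gtrsim\min\Big\{1,\sqrt{\varepsilon/(\sigma\Lambda)}\Big\}.$$
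Together with Step 1, this proves the lower bound in (3). ∎

### C.3 Proof of Corollary 2.1

Lemma A.1 gives $1/(\sigma\Lambda)\lesssim D$, so (4) implies $\Psi'\lesssim D/\Psi$. Hence
$$\mathcal G_\alpha\ge\tfrac12(q_\alpha-q_{\alpha/2})\gtrsim\alpha^2/D.$$

Conversely, let $2\alpha_*$ be a universal lower bound for the probability in (16). For that portfolio, some point has $\Psi\ge\alpha_*$ and $\Psi'\gtrsim D$. By log-concavity, $\Psi'/\Psi\gtrsim D$ to the left of this point. For $\alpha\le\alpha_*$, it follows that
$$\mathcal G_\alpha=\frac1\alpha\int_{-\infty}^{q_\alpha}\Psi(t)\,dt\lesssim\frac1D.\qquad∎$$

## Appendix D. Proof of Theorem 3

*Step 1: Convexity of the account.* Write $B_0(t)=t\xi+B^\circ(t)$, where $\xi=B_0(1)$. The bridge $B^\circ$ is independent of the vector $(B_i(1))_{i\ge0}$.

Since $2ab>\sigma_0^2$, the process $y=\sqrt r$ stays positive. It solves
$$y_t=y_0+\int_0^t\psi(y_s)\,ds+\frac{\sigma_0}2\big(t\xi+B^\circ(t)\big),\qquad\psi(y)=\frac{4ab-\sigma_0^2}{8y}-\frac{ay}2.$$
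For almost every $B^\circ$, the solution stays positive on $[0,1]$ for almost every $\xi$. By comparison, it then does so for every $\xi$, and it depends smoothly on $\xi$.

The derivatives $p=\partial_\xi y$ and $q=\partial_\xi^2y$ vanish at $t=0$ and satisfy
$$\dot p=\psi'(y)p+\sigma_0/2,\qquad\dot q=\psi'(y)q+\psi''(y)p^2.$$
Since $\psi''>0$, both are nonnegative. As $Y=\exp\int_0^1y_t^2\,dt\ge1$, we get
$$\partial_\xi^2Y\ge2\int_0^1p_t^2\,dt.$$

Let $t_*=\min\big\{1,\inf\{t:|y_t-y_0|\ge y_0/2\}\big\}$ and $\Xi=\sup_{0<t\le1}t^{-1/3}|B^\circ(t)|$. The variable $\Xi$ has moments of all orders.

On $[0,t_*]$, the quantities $|\psi(y)|$ and $|\psi'(y)|$ are at most $K$. Thus $p_t\ge t/K$ there. Moreover, if $t_*<1$, then $y_0/2\le K(1+|\xi|+\Xi)\,t_*^{1/3}$. It follows that
$$\partial_\xi^2Y\ge K^{-1}(1+|\xi|+\Xi)^{-9}. \tag{17}$$

*Step 2: The case $u_0\le1/2$.* Condition on $B^\circ$, and write $(B_i(1))_{i\ge0}$ as a linear function of $x\sim\gamma$. By Step 1, $W=\langle Z,u\rangle$ is a smooth convex function of $x$. It is strictly convex in some fixed direction. Its distribution function $\Psi$ is therefore continuous and log-concave.

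Apply Lemma C.1 at a point $\theta$ with $\alpha=\Psi(\theta)>0$ and $\ell=\Psi'(\theta)/\alpha>0$. Because $u_0Y$ is convex, the measure $\nu$ is admissible for the nonzero functions $\ell u_iS_i/2$. With $z=|\mathbb E_\nu x|$, Jensen's inequality gives $\mathcal E\ge K^{-1}\ell e^{-\sigma^+z}$.

We now use Theorem 2 i), with $H_0=H-z^2/2$ and $\sqrt{H_0}\le e^{H_0}$:
$$\ell\le Ke^{\sigma^+z-z^2/2}\big(\sqrt m\,e^H+e^{2H}\big)\le K\big(\sqrt m/\alpha+1/\alpha^2\big).$$
Thus $\Psi'\le K(\sqrt m+1/\Psi)$. Treating the set $\{\Psi\le\sqrt\varepsilon\}$ separately gives the bound $K(\sqrt m\,\varepsilon+\sqrt\varepsilon)$, uniformly in $B^\circ$.

*Step 3: The case $u_0>1/2$.* Condition on $B^\circ$ and on the residuals $B_i(1)-\Sigma_{0i}\xi$, which are jointly independent of $\xi$. Then $W$ is a convex function of $\xi$, with $W''\ge\frac12\partial_\xi^2Y$.

On an interval where $W''\ge\kappa>0$, the set $\{\theta\le W\le\theta+\varepsilon\}$ has length at most $2\sqrt{2\varepsilon/\kappa}$. By (17), the probability of the sliced event is at most
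$$K\sqrt\varepsilon\,\sum_{j\in\mathbb Z}\Big(\sup_{[j,j+1]}\varphi\Big)\,\mathbb E\big[(2+|j|+\Xi)^{9/2}\big]\le K\sqrt\varepsilon.$$

*Step 4: Optimality.* Take $u_0=0$, $\mu_i=0$ and $\sigma_i=\sigma^-$. Equal weights on independent assets give a wealth of variance at most $K/m$. Some slice then has probability at least $K^{-1}\min\{1,\sqrt m\,\varepsilon\}$.

Equal weights on two assets with $B_2=-B_1$ give a fixed multiple of $\cosh(\sigma^-B_1(1))$. Its lowest slice has probability at least $K^{-1}\min\{1,\sqrt\varepsilon\}$. ∎
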